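\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{The Fairest Serial Dictatorships in\\ Oversubscribed Random Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every efficient matching mechanism is a serial dictatorship (SD) whose order may depend on reported preferences. This paper determines how fair such a mechanism can be, subject to exact strategyproofness, as the number $D$ of agents per seat grows. Capacities are equal and all objects are acceptable. Suppose that preferences are independent and uniform, and that the numbers of objects and of agents per object grow faster than polylogarithmically in the number of agents. For every priority profile, I construct a strategyproof, ex post efficient lottery mechanism under which the share of envy that is justified is at most $(1+o(1))(\ln 2)^2/(2\ln D)$. For almost all priority profiles this is optimal, constant included. With uniformly random priorities, Kemeny SD and top trading cycles both have a share tending to one half. For a fixed number of objects, a deterministic strategyproof and efficient mechanism achieves a vanishing share under any unknown i.i.d.\ preference distribution that gives each ranking a probability bounded away from zero.

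\medskip
\noindent\textbf{Keywords:} Serial dictatorship, justified envy, strategyproofness, random assignment, large markets.

\medskip
\noindent\textbf{JEL Codes:} C78, D47, D61, D82.
\end{abstract}

\newpage
\section{Introduction}

Housing authorities and selective school systems often face many more applicants than they can serve, and they use priorities to decide who is turned away. They would like the outcome to be \textit{efficient}, and they would like truthful reporting to be a dominant strategy. They would also like to avoid \textit{justified envy}, which occurs when an agent wants an object that went to someone with lower priority. Efficiency already makes some justified envy unavoidable (Roth, 1982; Abdulkadiro\u{g}lu and S\"onmez, 2003). How much is unavoidable once incentives are taken into account?

Hamdan (2026) approaches this question through serial dictatorship (SD). To protect strategyproofness, he fixes the serial order before preferences are reported, and he shows that the best such order is a weighted Kemeny ranking of the priorities. When the priorities of different objects are unrelated, however, no single ranking represents them well. Now, every efficient matching is the outcome of SD for \textit{some} order. If the order may respond to the reports in any way that preserves strategyproofness, the search for the fairest SD becomes the search for the fairest of all strategyproof and efficient mechanisms.

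I solve this problem asymptotically in oversubscribed markets. There are $n$ agents and $m$ objects with $q$ seats each, all objects are acceptable, and $D=n/(mq)$ tends to infinity. Preferences are independent and uniform, and $m$ and $n/m$ grow faster than every power of $\ln n$. Lotteries are allowed. Theorem 1 shows that, for almost all priority profiles, the smallest attainable share of envy that is justified is
\[
(1+o(1))\,\frac{(\ln 2)^2}{2\ln D}.
\]
A share this small can be attained for \textit{every} priority profile. Strategyproofness and ex post efficiency hold exactly, at all preference profiles.

The constant has a simple explanation. A strategyproof way to respect priorities is to let each lottery winner choose only among the fraction $d$ of objects at which his priority is best. The share of justified envy is then $d/2$, and the median winner receives roughly his $(\ln 2)/d$-th choice. But in any SD, the holders of the first $m/2$ objects to fill can only envy one another. Few agents have many more than $\log_2 D$ of their top choices within any one half of the objects. Hence $d$ cannot be much smaller than $(\ln 2)^2/\ln D$. The proof shows that no other incentive scheme improves on these menus, and that efficiency imposes no further cost. For the latter, the planner promises each agent a lottery that does not depend on later reports, and then correlates the winners so that they can be lined up as dictators.

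Familiar mechanisms are far from this frontier. In the same markets, with uniformly random priorities, half of all envy is justified in the limit under Kemeny SD, random serial dictatorship (RSD), and top trading cycles (TTC) (Proposition 1).

Finally, a vanishing share does not require lotteries or uniform preferences. Fix the number of objects, and let preferences be i.i.d.\ from an unknown distribution that gives each ranking probability at least $\eta>0$. There is a \textit{deterministic} strategyproof and efficient mechanism whose share tends to zero as $D$ grows, whatever the priorities (Theorem 2).

\bigskip
\noindent\textbf{Related Literature.} With unit capacities, TTC is justified envy minimal among strategyproof and efficient mechanisms (Abdulkadiro\u{g}lu et al., 2020; Do\u{g}an and Ehlers, 2022). This rules out improvements that hold at every profile, but not improvements on average. The closest paper is Che and Tercieux (2026). They prove that TTC is asymptotically no fairer than RSD in balanced random markets, and ask in their footnote 10 whether any strategyproof and efficient mechanism does significantly better. I do not treat balanced markets. In oversubscribed ones, I identify the optimum itself. Che and Tercieux (2019) reconcile efficiency, fairness and incentives when all three are only required approximately.

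Randomizing the roles in a deterministic, strategyproof, efficient and nonbossy mechanism always yields RSD (Bade, 2020). Basteck and Ehlers (2025) and Ben Zaquen and Holzman (2026) show that other symmetric, strategyproof and ex post efficient mechanisms exist. Cs\'aji and Pej\'o (2026) use surplus agents and correlated draws to improve on the welfare of RSD. The idea of holding individual lotteries fixed while choosing their correlation appears in Ashlagi and Shi (2014). Theorem 2 uses a checksum familiar from hat-guessing puzzles, which Aggarwal et al.\ (2011) connected to the derandomization of auctions.

\bigskip
\noindent\textbf{Outline.} Section 2 sets up the model, and Section 3 illustrates the two constructions. Section 4 contains the results, and Section 5 discusses their limits. The remaining proofs are in the Appendix.

\section{Model}

There is a set $I$ of $n$ agents and a set $S$ of $m\ge2$ objects, each with $q$ seats. Write
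\[
Q=mq,\qquad D=n/Q>1,\qquad L=\ln D .
\]
Agent $i$ has a strict ranking $P_i$ of $S$. As in Hamdan (2026), every object is acceptable, so a report is a ranking of $S$. Let $r_{is}$ be the rank of $s$ in $P_i$, with $1$ the best. Object $s$ has a strict priority order $\succ_s$, known to the planner. Let $u_{is}=|\{j:j\succ_s i\}|/n$ be the fraction of agents ahead of $i$ at $s$.

A matching $\mu$ gives each agent at most one object and each object at most $q$ agents. In SD, agents take turns choosing their favorite object with a free seat. A matching is Pareto efficient if and only if it results from SD for some order (Abdulkadiro\u{g}lu and S\"onmez, 1998). In particular, efficient matchings fill every seat.

Given the priorities, a mechanism $\varphi$ maps each preference profile to a lottery over matchings. It is \textit{efficient} if it only draws Pareto efficient matchings. It is \textit{strategyproof} if, whatever the others report, an agent's lottery under truth-telling first-order stochastically dominates his lottery under any misreport (Bogomolnaia and Moulin, 2001). For deterministic mechanisms these are the usual definitions.

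A triplet $(i,(j,s))$ is a case of envy if $\mu(j)=s$ and $i$ prefers $s$ to his own outcome. It is justified if $i\succ_s j$. Let $N(\mu)$ count the justified cases. An efficient matching has between $(1-1/D)nQ$ and $nQ$ cases of envy, so I call
\[
J(\varphi)=\frac{\E\,N(\mu)}{nQ}
\]
the \textit{share of justified envy}. The expectation is over preferences and the mechanism's lottery. Of the $nu_{js}$ agents ahead of a holder $j$ of $s$, all but at most $Q$ are unmatched. Thus every efficient mechanism satisfies
\begin{equation}\label{eq:JU}
U(\varphi)-\frac1D\le J(\varphi)\le U(\varphi),\qquad\text{where}\quad U(\varphi)=\frac1Q\,\E\sum_{j\text{ matched}}u_{j\mu(j)} .
\end{equation}

A sequence of markets is \textit{large and oversubscribed} if $D\to\infty$ and both $m$ and $n/m$ grow faster than every power of $\ln n$. One example is $q=1$ and $n=\lceil m^{1+a}\rceil$ for any $a>0$. Another is $q=m$, with $D\le m$ tending to infinity arbitrarily slowly.

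Priorities are \textit{dispersed} if
\[
\Big|\tfrac1m|\{s:u_{is}\le v\}|-v\Big|\le L^{-2}\qquad\text{for all }i\in I,\ v\in[0,1].
\]
In large and oversubscribed markets, the fraction of priority profiles that are dispersed tends to one. This follows from Hoeffding's inequality and a union bound over agents and priority positions.

\section{Examples}

The first example shows how a serial order can depend on reports without inviting manipulation.

\begin{example}[Correlated Winners]
Let $S=\{a,b\}$ and $q=1$. Object $a$ ranks the agents $1,\dots,n$, and object $b$ ranks them in reverse. Preferences are independent and uniform.
\end{example}

Under any fixed order, each of the first two dictators is equally likely to take either object, so $J\to1/2$. Under TTC, agents $1$ and $n$ trade their objects with probability $1/4$, so $J\to1/4$.

Instead, call $a$ the home object of the first $k$ agents and $b$ the home object of the last $k$. After seeing the reports, pair the two groups so as to minimize the number of pairs in which both agents prefer the other's home. Draw one pair uniformly. Its members receive their home objects, and they trade if both wish to.

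This mechanism is efficient. Each of the $2k$ agents is drawn with probability $1/k$ whatever he reports, and ranking his home first gives him his home whenever he is drawn. The mechanism is therefore strategyproof. If $X$ of the $2k$ agents prefer the other object, then $\max(X-k,0)$ pairs trade. Hence $J\le k/n+1/\sqrt{8k}$, which vanishes for $k\approx n^{2/3}$.

\begin{example}[A Checksum]
Number the rankings of $S$ by the residues modulo $m!$. Call an agent eligible if the reports of all the other agents sum to zero.
\end{example}

No agent can affect his own eligibility. Yet an agent is eligible exactly when his report equals the sum of all reports, so the eligible agents have \textit{identical} preferences. Any way of filling all the seats with them is efficient, and the planner is free to follow priorities. The difficulty, addressed in Theorem 2, is to fill exactly $q$ seats at each object without letting an agent influence whether he is selected.

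\section{Results}

\noindent\textbf{Baseline.} Let $\kappa=(\ln2)^2$.

\begin{theorem}\label{thm:main}
Consider large and oversubscribed markets with independent and uniformly distributed preferences.
\begin{enumerate}
\item[(i)] For every priority profile, some strategyproof and efficient lottery mechanism has $J\le(1+o(1))\,\kappa/(2\ln D)$.
\item[(ii)] For every dispersed priority profile, every strategyproof and efficient mechanism has $J\ge(1-o(1))\,\kappa/(2\ln D)$.
\end{enumerate}
The $o(1)$ terms are uniform over priorities and mechanisms.
\end{theorem}

I begin with (ii), which rests on two lemmas. The first captures what efficiency requires.

\begin{lemma}\label{lem:rank}
In the setting of Theorem \ref{thm:main}, fix $\alpha\in(0,1)$ and let $R_\alpha=\lceil(L+\sqrt L)/\ln(1/\alpha)\rceil$. With probability tending to one, every efficient matching gives at least $(\alpha-o(1))Q$ agents one of their top $R_\alpha$ choices.
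\end{lemma}

\begin{proof}
Fix a set $A$ of $\lfloor\alpha m\rfloor$ objects. An agent's top $R_\alpha$ choices lie in $A$ with probability at most $\alpha^{R_\alpha}\le e^{-\sqrt L}/D$. The probability that this holds for at least $k=\lceil QL^{-1/4}\rceil$ agents is at most
\[
\big(en\alpha^{R_\alpha}/k\big)^k\le\big(eL^{1/4}e^{-\sqrt L}\big)^k=o(2^{-m}).
\]
So with probability tending to one, every such $A$ has fewer than $k$ of these agents.

Given an efficient matching, run an SD that produces it, and let $A$ consist of the first $\lfloor\alpha m\rfloor$ objects to fill. If an agent holds an object in $A$, all the objects he prefers filled earlier and also lie in $A$. Thus fewer than $k$ of these $q|A|$ holders rank their object below position $R_\alpha$.
\end{proof}

The second lemma will capture what strategyproofness requires. Let $\mathcal A$ be a family of subsets of $S$ that is closed under supersets, contains $S$, and does not contain $\emptyset$. For $A\notin\mathcal A$, let $a(A)$ be the fraction of objects $s$ with $A\cup\{s\}\in\mathcal A$. Draw objects uniformly with replacement until the set drawn belongs to $\mathcal A$. Let $T$ be the number of draws, and let $a^*$ be the value of $a(\cdot)$ just before the last draw.

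\begin{lemma}\label{lem:stop}
For every integer $R\ge3$,
\[
\frac R2\,\E[a^*]+\Prob[T>R]\ \ge\ \frac{1+\ln2}{2}-\frac1R .
\]
\end{lemma}

\begin{proof}
Let $f_k(b)=Rb/2+(1-b)^k$. Let $V_k(A)$ be the expectation of $Ra^*/2+\one[T>k]$ when the process starts from the set $A\notin\mathcal A$. I show by induction that for $0\le k\le R$,
\[
V_k(A)\ge\min_{a(A)\le b\le1}f_k(b).
\]
Note that $a(\cdot)$ can only increase as objects are added. This gives the case $k=0$.

For $k\ge1$, put $a=a(A)$ and let $b$ minimize $f_{k-1}$ on $[a,1]$. Conditioning on the first draw gives $V_k(A)\ge\psi(a)$, where
\[
\psi(v)=Rv^2/2+(1-v)f_{k-1}(b).
\]
Since $\psi(b)=f_k(b)$, it suffices to show that $\psi(a)\ge\psi(b)$ when $b>a$. In that case $f_{k-1}'(b)\le0$, which forces $k\ge3$ and
\[
R/2\le(k-1)(1-b)^{k-2}.
\]
The right side is strictly decreasing in $b$. At $b=1/k$ it equals $k(1-1/k)^{k-1}\le R/2$. Hence $b\le1/k$, and
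\[
Rb/2\le(k-1)b(1-b)^{k-2}\le(1-b)^{k-1}.
\]
It follows that $\psi'(v)=Rv-f_{k-1}(b)\le0$ on $[a,b]$, which completes the induction.

Finally, $(1-z/R)^R\ge e^{-z}-1/R$ for $0\le z\le R$, and the minimum of $z/2+e^{-z}$ is $(1+\ln2)/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Let $F_i(A)$ be the probability that $i$ receives an object in $A$ when he ranks $A$ above all other objects, averaging over the other agents' preferences. Strategyproofness, applied in both directions to two such rankings, shows that $F_i(A)$ does not depend on which one he uses. The function $F_i$ is increasing, $F_i(\emptyset)=0$, and $\sum_iF_i(S)=Q$.

For $0\le\theta<F_i(S)$, let $\mathcal A_\theta=\{A:F_i(A)>\theta\}$. Going down $P_i$, let $s_\theta$ be the first object at which the set of objects seen so far belongs to $\mathcal A_\theta$. The probability of receiving one's $r$-th choice is the increment of $F_i$ between the top $r-1$ and the top $r$ objects. Therefore
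\begin{equation}\label{eq:layer}
\Prob[\mu(i)=s\mid P_i]=\int_0^{F_i(S)}\one[s_\theta=s]\,d\theta .
\end{equation}

Generate $P_i$ by drawing objects with replacement and ranking them by first appearance. Apply Lemma \ref{lem:stop} to $\mathcal A_\theta$ with $R=R_{1/2}$. Given $T$ and the earlier draws, $s_\theta$ is uniform on a set of $a^*m$ objects. By dispersion, the $k$-th smallest of the numbers $u_{is}$ is at least $k/m-L^{-2}$. Hence $\E[u_{is_\theta}]\ge\E[a^*]/2-L^{-2}$. Moreover, $T>R$ implies $r_{is_\theta}>R$ unless the first $R$ draws contain a repetition. Consequently,
\[
R\,\E[u_{is_\theta}]+\Prob[r_{is_\theta}>R]\ \ge\ \frac{1+\ln2}{2}-\frac1R-\frac R{L^2}-\frac{R^2}{m}=\frac{1+\ln2}2-o(1).
\]
Integrate over $\theta$, sum over $i$, and divide by $Q$. By \eqref{eq:layer}, the first term becomes $R\,U(\varphi)$. The second is at most $1/2+o(1)$ by Lemma \ref{lem:rank}. Thus $R\,U(\varphi)\ge(\ln2)/2-o(1)$. Since $R\sim L/\ln2$, the claim follows from \eqref{eq:JU}.
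\end{proof}

I now describe the mechanism for (i). A \textit{prefix} is a matching obtained by letting some sequence of agents, possibly empty, choose in turn. A matrix of assignment probabilities is \textit{deliverable} if it is generated by a lottery over prefixes. This depends only on the reports of agents with nonzero rows. An \textit{offer} is a lottery over menus $M\subseteq S$. Together with a report, it determines a \textit{promise}: the distribution of the agent's favorite object in $M$, where an empty menu yields nothing.

A \textit{promise mechanism} sets aside $Q$ reserve agents, puts the others in a queue, and fixes an offer for each agent in the queue. It then runs as follows.
\begin{enumerate}
\item Go down the queue. Grant the current agent his offer if, for \textit{every} report he could make, his promise and those already granted would be jointly deliverable. At the first failure, stop granting offers.
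\item Draw a prefix from a lottery that delivers the granted promises. Choose this lottery by a fixed rule that ignores the reserve agents' reports.
\item Continue the SD with the reserve agents in a fixed order. This exhausts the seats.
\end{enumerate}
The queue is not the serial order, which is chosen only in the second step.

\begin{lemma}\label{lem:promise}
Every promise mechanism is strategyproof and efficient.
\end{lemma}

\begin{proof}
The granted promises are always deliverable, and the outcome is that of an SD. An agent in the queue cannot affect whether his offer is granted. If it is not, he receives nothing. If it is, his lottery is exactly his promise, and truth-telling selects the best object in every menu. A reserve agent cannot affect the seats available at his turn.
\end{proof}

Fix $\varepsilon\in(0,1)$, and set
\[
B=\lceil L^2\rceil,\qquad\gamma=1/B,\qquad c=1-20\gamma,\qquad h=\lceil(1+\varepsilon)\kappa n/L\rceil .
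\]
Choose the reserve arbitrarily. Put any $\lceil\gamma n\rceil$ other agents, the \textit{fillers}, at the front of the queue. Each is offered the menu $S$ with probability $p_0=10\gamma Q/\lceil\gamma n\rceil$, and the empty menu otherwise. The remaining agents are \textit{applicants}. Assign each of them independently and uniformly to one of $B$ batches, and queue them batch by batch.

For an applicant $i$, let $w_{is}=1$ if he is among the $h$ highest-priority applicants at $s$, and let $w_{is}=\gamma^2$ otherwise. Define
\[
W=\sum_iw_{is}\ge h,\qquad d_i=\frac1m\sum_sw_{is},\qquad p_i=\frac{cQd_i}{W}.
\]
Here $W$ does not depend on $s$, $\sum_id_i=W$, and $p_i\le Q/W\le3L/D$. With probability $p_i$, applicant $i$ is offered a menu that contains each $s$ independently with probability $w_{is}$. Otherwise his menu is empty. His promise is
\[
x_{is}=p_iw_{is}\prod_{v:\,vP_is}(1-w_{iv}).
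\]
Given that $s$ is in his menu $M$, it is his favorite with probability $1/(1+|M\setminus\{s\}|)$. Since $md_i\ge m\gamma^2\ge1/\gamma$ for large $n$, Jensen's inequality gives
\begin{equation}\label{eq:mean}
\E[x_{is}]\ge\frac{p_iw_{is}}{1+md_i}\ge(1-\gamma)\,cq\,\frac{w_{is}}W .
\end{equation}
The main step, proved in the Appendix, is that these offers pass the test.

\begin{lemma}\label{lem:pass}
In the setting of Theorem \ref{thm:main}, for all large $n$ and every priority profile, all offers are granted with probability at least $1-1/n$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Lemma \ref{lem:promise} applies to each realization of the batches, so the mechanism is strategyproof and efficient. Since $\sum_{i,s}x_{is}\le Q$, Lemma \ref{lem:pass} gives
\[
1-U(\varphi)\ge\frac1Q\sum_{i,s}\E[x_{is}](1-u_{is})-\frac1n .
\]
For every $s$, the definition of the weights gives
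\[
\sum_i\frac{w_{is}}Wu_{is}\le\frac h{2n}+\frac{Q+\lceil\gamma n\rceil}{n}+\frac{\gamma^2n}{W}=\frac h{2n}+O(\gamma).
\]
With \eqref{eq:JU} and \eqref{eq:mean}, this yields $J\le(1+\varepsilon)\kappa/(2L)+O(L^{-2})$. As $\varepsilon$ is arbitrary, the claim follows.
\end{proof}

\bigskip
\noindent\textbf{Standard mechanisms.} In TTC, fewer than $Q$ agents leave the market while seats remain. Its outcome therefore depends only on the first $Q$ positions of each priority order. The next result shows that this feature alone keeps it far from the optimum.

\begin{proposition}\label{prop:half}
In the setting of Theorem \ref{thm:main}, draw the priority orders independently and uniformly. The expected share of justified envy tends to $1/2$ under
\begin{enumerate}
\item[(a)] every SD whose order may depend on priorities but not on reports, including Kemeny SD and RSD;
\item[(b)] every strategyproof and efficient mechanism that uses only the first $Q$ positions of each priority order, including TTC.
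\end{enumerate}
\end{proposition}

\bigskip
\noindent\textbf{Deterministic orders and unknown distributions.} When the number of objects is fixed, the checksum of Example 2 can take the place of the lottery.

\begin{theorem}\label{thm:det}
For every $m\ge2$ and $\eta,\varepsilon\in(0,1)$ there is a number $D_0$ with the following property. For every capacity $q$, every $n\ge D_0mq$, and every priority profile, there is a deterministic, strategyproof and efficient mechanism such that $J\le\varepsilon$ whenever preferences are i.i.d.\ from a distribution that gives each ranking probability at least $\eta$. The same mechanism works for all such distributions.
\end{theorem}

In Example 1, for instance, a deterministic mechanism brings the share to zero in the limit, against $1/2$ for Kemeny SD and $1/4$ for TTC.

\section{Discussion}

In the markets of Theorem \ref{thm:main} with dispersed priorities, the choice among fixed serial orders has no effect on the limiting share of justified envy. Letting the order depend on reports removes almost all of it, with no loss of strategyproofness or ex post efficiency.

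\bigskip
\noindent\textbf{The cost of combining the axioms.} The logarithmic rate arises only when both axioms are imposed. Deferred acceptance is strategyproof and has no justified envy. Efficiency alone permits $J=O(1/D)$: give each object to the $q$ highest-priority agents among those who rank it first, and allocate any remaining seats by SD. The proof of Theorem \ref{thm:main}(ii) uses incentives only after averaging over the other agents' preferences. Weakening strategyproofness to ordinal Bayesian incentive compatibility, with known priorities, therefore leaves the constant unchanged.

\bigskip
\noindent\textbf{Computational considerations.} The constructions locate a frontier and are not ready for use. The deliverability test involves linear programs of exponential size, and the threshold $D_0$ in Theorem \ref{thm:det} is enormous. Both mechanisms rely on all objects being acceptable, because the reserve must absorb the leftover seats. I claim neither group strategyproofness nor obvious strategyproofness.

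\bigskip
\noindent\textbf{Open questions.} I do not know whether a deterministic mechanism attains the rate in Theorem \ref{thm:main}, or whether $D_0$ in Theorem \ref{thm:det} can be chosen polynomial in $m$ under uniform preferences. The exact optimum for a fixed value of $D$ also remains to be found.

\newpage
\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{lem:pass}}

\medskip
I first give a sufficient condition for deliverability. Fix the reports. Call a nonnegative matrix $z$ \textit{ordered} if its row sums are at most $1$, its column sums are at most $q$, and the objects can be listed so that $z_{is}>0$ only if every object that $i$ prefers to $s$ is listed before $s$. For $y\ge0$, let $\|y\|$ be the least total weight with which $y$ can be written as a nonnegative combination of ordered matrices. This quantity is subadditive and increasing in $y$. Write $y(s)=\sum_iy_{is}/q$.

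\begin{lemma}\label{lem:norm}
(a) We have $\|y\|\le\max\big\{\max_i\sum_sr_{is}y_{is},\ \max_s\sum_ir_{is}y_{is}/q\big\}$.

(b) Let $y$ be a matrix of applicants' promises with $\|y\|\le t$. Suppose each object $s$ is the first choice of $n_s\ge q$ fillers, where $t-y(s)\le p_0n_s/q\le1-t$. Then $y$ and the fillers' promises are jointly deliverable.
\end{lemma}

\begin{proof}
(a) Let $t>0$ be the stated maximum, and list the objects uniformly at random. Put $z_{is}=r_{is}y_{is}/t$ if $s$ follows all objects that $i$ prefers to it, and $z_{is}=0$ otherwise. The first case has probability $1/r_{is}$. Thus $z$ is ordered and $y=t\,\E z$.

(b) Write $y$ as a combination of ordered matrices with total weight exactly $t$, using the zero matrix if necessary. In each matrix, raise the sum of every column $s$ to $q$ by sharing the shortfall equally among the $n_s$ fillers who rank $s$ first. Row sums remain at most $1$. By integrality of the transportation polytope, the result is a lottery over matchings that lie in its support and fill every seat. Each of these is a prefix: let the holders choose in the order in which their objects are listed.

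So far, the fillers of $s$ have received total probability $q(t-y(s))\le p_0n_s$. What they are still owed, divided by $1-t$, has column sums at most $q$ and row sums at most $1$, and it involves only first choices. It is therefore also a lottery over prefixes. Give it weight $1-t$.
\end{proof}

Below, $n$ is large and all estimates are uniform over priorities. A probability is \textit{negligible} if it is eventually smaller than every fixed power of $1/n$. I use Chernoff's bound in the following form. A sum of independent terms in $[0,b]$ with mean at most $a$ exceeds $(1+\delta)a$ with probability at most $e^{-\delta^2a/(3b)}$, for $0<\delta\le1$. The corresponding lower-tail bound holds when the mean is at least $a$, and both hold for sampling without replacement (Hoeffding, 1963). Recall that $L\le\ln n$, while $m$ and $qD=n/m$ exceed every power of $\ln n$.

\medskip
\noindent\textit{Step 1: Labels.} The plan is to list the objects by the rank that their holders give them. Let $K=B^3$ and $g_i=(1-\gamma)d_i$. Independently of everything else, give each object $s$ an independent label $\ell_s\in\{0,1,\dots\}$ with distribution
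\[
\lambda_s(k)=\Big(1-\frac1K\Big)\sum_i\frac{w_{is}}W\,g_i(1-g_i)^k+\frac{\one[k<K]}{K^2}.
\]
Let $\tau_s(k)=\Prob[\ell_s<k]$. For $1\le k<K$,
\[
\tau_s(k)\ge K^{-2}\qquad\text{and}\qquad\tau_s(k)\ge\Big(1-\frac1K\Big)\sum_i\frac{w_{is}}W\big(1-e^{-g_ik}\big).
\]
I use the inequality $\ln a\,\ln(1-a)\le\kappa$ for $0<a<1$.\footnote{This is the inequality behind the optimal Bloom filter. The derivative of the left side has the sign of $(1-a)\ln(1-a)-a\ln a$, which is concave on $[0,1/2]$ and vanishes at both ends. By symmetry, the maximum is at $a=1/2$.} Jensen's inequality, followed by this inequality with $a=e^{-g_ik}$, gives
\begin{equation}\label{eq:bloom}
\frac km\sum_s\ln\frac1{\tau_s(k)}\le1+\frac1W\sum_id_ik\ln\frac1{1-e^{-g_ik}}\le1+\frac{n\kappa}{(1-\gamma)W}\le\Big(1-\frac\varepsilon2\Big)L .
\end{equation}
For an applicant $i$ and an object $s$, write $k_{is}=r_{is}-1$ and $a_{is}=\prod_{v:\,vP_is}\tau_v(k_{is})$. Call the pair $(i,s)$ \textit{regular} if $k_{is}<K$ and $a_{is}\ge D^{-1+\varepsilon/4}$.

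\medskip
\noindent\textit{Step 2: Irregular promises.} Since all weights are at least $\gamma^2$, every report of an applicant satisfies
\begin{equation}\label{eq:row}
\sum_sr_{is}x_{is}\le p_i/\gamma^2=O(L^5/D)\le\gamma .
\end{equation}
Given $k_{is}=k<K$, the objects that $i$ prefers to $s$ form a uniform $k$-subset of $S\setminus\{s\}$. Thus $\ln(1/a_{is})$ is a sum of terms in $[0,2\ln K]$ sampled without replacement. By \eqref{eq:bloom}, its mean is at most $(1-\varepsilon/3)L$. The pair is therefore irregular with conditional probability at most $e^{-\Omega(L/\ln L)}$.

Let $x^{\mathrm{irr}}$ be the restriction of $x$ to irregular pairs. As $\sum_ip_iw_{is}/m\le q$,
\[
\E\sum_ir_{is}x^{\mathrm{irr}}_{is}\le q\Big(K^2e^{-\Omega(L/\ln L)}+\sum_{k\ge K}(k+1)(1-\gamma^2)^k\Big)=o(\gamma q).
\]
The terms of the sum over $i$ are independent and are $O(L^5/D)$. So, except with negligible probability, the sum is at most $\gamma q$ for every $s$. Lemma \ref{lem:norm}(a) and \eqref{eq:row} then give
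\begin{equation}\label{eq:irr}
\|x^{\mathrm{irr}}\|\le\gamma .
\end{equation}

\medskip
\noindent\textit{Step 3: Regular promises.} Let $x^b$ be the restriction of $x$ to regular pairs whose agent is in batch $b$. Put $t_0=c\gamma/(1-\gamma)^3$ and define
\[
z_{is}(\ell)=\frac{x^b_{is}}{t_0\,\lambda_s(k_{is})\,a_{is}}\ \one\big[\ell_s=k_{is},\text{ and }\ell_v<k_{is}\text{ whenever }vP_is\big].
\]
Averaging over labels gives $x^b=t_0\E_\ell z(\ell)$. Every entry of $z(\ell)$ is at most $L^{O(1)}D^{-\varepsilon/4}$, and each row has at most $K$ nonzero entries. Hence all row sums are at most $1$. Listing the objects by increasing label shows that $z(\ell)$ is ordered unless some column sum exceeds $q$.

Call $\ell$ \textit{balanced} if, for all applicants $i$ and all $1\le k<K$,
\[
\frac1{m-1}\sum_{v\in S}\frac{(1-w_{iv})\one[\ell_v<k]}{\tau_v(k)}\le1-g_i .
\]
The left side has mean $(1-d_i)m/(m-1)\le1-g_i-\gamma^3/2$. The summands are independent and lie in $[0,K^2]$. By Hoeffding's inequality, $\ell$ is balanced except with negligible probability.

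Fix a balanced $\ell$ and an object $s$, and let $k=\ell_s$. If $k\ge K$, column $s$ is zero. Otherwise, take expectations over preferences and batches. Agent $i$ is in batch $b$ and has $k_{is}=k$ with probability $\gamma/m$. By Maclaurin's inequality, the expected product of $k$ nonnegative numbers sampled without replacement is at most the $k$-th power of the population mean. Dropping the requirement of regularity, we obtain
\[
\E\sum_iz_{is}(\ell)\le\sum_i\frac\gamma m\cdot\frac{p_iw_{is}(1-g_i)^k}{t_0\lambda_s(k)}\le\frac{\gamma cq}{t_0(1-\gamma)(1-1/K)}\le(1-\gamma)q .
\]
The terms are independent across agents. The column sum therefore exceeds $q$ with probability at most $\exp(-qD^{\varepsilon/4}/L^{O(1)})$. This is negligible, because $qD^{\varepsilon/4}\ge(n/m)^{\varepsilon/4}$.

By Markov's inequality, outside a negligible set of preferences and batch assignments, $z(\ell)$ is ordered with probability at least $1-n^{-2}$ over $\ell$. The matrix $z(\ell)/n$ is always ordered. Hence, for every batch $b$,
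\begin{equation}\label{eq:reg}
\|x^b\|\le t_0(1+1/n)\le(1+4\gamma)c\gamma .
\end{equation}

\medskip
\noindent\textit{Step 4: Every test is passed.} By \eqref{eq:mean} and Chernoff's bound, except with negligible probability, all batches $b$ and objects $s$ satisfy
\begin{equation}\label{eq:col}
\sum_{i\text{ in batch }b}x_{is}\ge(1-2\gamma)c\gamma q,\qquad n_s\ge q,\qquad9\gamma\le p_0n_s/q\le11\gamma .
\end{equation}
Suppose that \eqref{eq:irr}, \eqref{eq:reg} and \eqref{eq:col} hold. Each filler passes his test, because the promises in question involve only first choices and have column sums at most $p_0(n_s+1)\le q$.

Consider an applicant in batch $j+1$. Let $y$ consist of the earlier applicants' promises and his own promise under an arbitrary report. By \eqref{eq:row}, \eqref{eq:irr} and \eqref{eq:reg},
\[
\|y\|\le(j+1)(1+4\gamma)c\gamma+2\gamma\le t,\qquad\text{where }t=cj\gamma+7\gamma .
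\]
By \eqref{eq:col}, $y(s)\ge cj\gamma-2\gamma$. Thus $t-y(s)\le9\gamma$, while $1-t\ge13\gamma$. Lemma \ref{lem:norm}(b) applies, and his offer is granted. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:half}}

\medskip
(a) Fix dispersed priorities and an order. By symmetry among objects, each of the first $Q$ dictators receives a uniformly distributed object. Dispersion gives $|\frac1m\sum_su_{is}-\frac12|\le L^{-2}$. Priorities are dispersed with probability tending to one, so \eqref{eq:JU} proves the claim.

(b) Fix dispersed priorities and $\alpha\in(0,1)$. Call $s$ \textit{close} to $i$ if $i$ is in the first $Q$ positions of $\succ_s$. One of $i$'s top $R_\alpha$ choices is close to him with probability at most $R_\alpha(1/D+L^{-2})=o(1)$. Whatever his ranking, he is matched with probability $F_i(S)$, and these probabilities sum to $Q$. So, in expectation, $o(Q)$ agents receive a close object that is among their top $R_\alpha$ choices. By Lemma \ref{lem:rank}, the expected number who receive any close object is at most $(1-\alpha+o(1))Q$. Since $\alpha$ is arbitrary, it is $o(Q)$.

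Now let priorities be random. Condition on the preferences, the first $Q$ positions of each priority order, and the matching. A holder $i$ of an object $s$ that is not close to him is uniformly distributed over the last $n-Q$ positions of $\succ_s$. His expected $u_{is}$ is $(n+Q-1)/(2n)\to1/2$. Again, \eqref{eq:JU} concludes the proof. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:det}}

\medskip
I use two known results.

\smallskip
\noindent\textit{Edge coloring} (Pippenger and Spencer, 1989; Kahn, 1996). For every $k$ and $\delta>0$ and all large $\Delta$, the following holds. If a $k$-uniform hypergraph has maximum degree at most $\Delta$, and any two edges share at most one vertex, then its edges can be colored with at most $(1+\delta)\Delta$ colors so that intersecting edges have different colors.

\smallskip
\noindent\textit{Independent transversals} (Haxell, 2001). If the vertices of a graph of maximum degree at most $\Delta$ are partitioned into nonempty sets of size at least $2\Delta$, then some independent set contains one vertex from each set.

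\medskip
\noindent\textit{Step 1: Roles.} Set
\[
Y=\lceil16m/(\varepsilon\eta)\rceil,\qquad\beta=\eta/(40mY),\qquad T=\lceil2/\beta\rceil .
\]
Choose a large integer $G$, and then a much larger integer $H$. Both depend only on $m,\eta,\varepsilon$. Let $Z=q\cdot(2HG^{m!})!$ and $\Gamma=\Z_Z\times\Z_T$. Elements of $\Gamma$ are called \textit{seeds}. Select the following disjoint groups, starting with the classes.
\begin{itemize}
\item For each $s$ in turn, the \textit{class} $C_s$ consists of the $HqG^{m!}$ highest-priority agents at $s$ not yet selected. Each member $i$ is given a function $g_i$ from rankings to $\Z_G$. Each of the $G^{m!}$ functions is given to $Hq$ members of each class.
\item The \textit{sample} consists of $G$ agents, indexed by $\Z_G$.
\item For each $s$, there is a set $\Phi_s$ of $Y|\Gamma|$ \textit{fillers}. Filler $k$ has a weight $c_k\in\Z_Y$ and a shift $a_k\in\Gamma$. Each combination occurs once in $\Phi_s$.
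\item The \textit{reserve} consists of $Q$ agents.
\end{itemize}
The total size is at most a constant times $q$. For large $D_0$, the groups therefore exist, and $u_{is}\le\varepsilon/2$ for all $i\in C_s$. Sample agents and agents outside these groups are never matched.

Let $f(z)$ be the report of sample agent $z$, and let $\pi(\theta)$ be the frequency of ranking $\theta$ in the sample. If some $\pi(\theta)<\eta/2$, the reserve takes all seats by SD. From now on, fix sample reports for which this does not happen.

\medskip
\noindent\textit{Step 2: Winners with identical preferences.} The checksum of a profile $P$ of class members' reports is $z(P)=\sum_ig_i(P_i)\in\Z_G$. A \textit{line} of agent $i$ is a set of $m!$ such profiles obtained by varying only his report. It is \textit{aligned} if $f(z(P))=P_i$ at each of its profiles. At any profile, all agents whose lines are aligned report the same ranking, namely $f(z(P))$.

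For each class, function $g$ and ranking $\theta$, count the members of the class who have function $g$ and report $\theta$. Let $e(P)$ be the largest absolute difference between such a count and $Hq\pi(\theta)$. Define $e$ for a line in the same way, leaving out the agent whose report varies. The values of $e$ for a line and for any profile on it differ by at most $1$. Put
\[
e_0=\beta\eta Hq/4\ge T+1,\qquad d=Hq\prod_\theta\big(G\pi(\theta)\big)\ge Hq .
\]

Suppose that $e(P)\le2e_0$, and let $\theta=f(z(P))$. The line of $i$ through $P$ is aligned exactly when $P_i=\theta$ and
\[
f\big(z(P)-g_i(\theta)+g_i(\theta')\big)=\theta'\qquad\text{for all }\theta'\ne\theta .
\]
Exactly $G\prod_{\theta'\ne\theta}(G\pi(\theta'))$ functions satisfy this condition. Since $2e_0\le\beta Hq\pi(\theta)$, each class has between $(1-\beta)d$ and $(1+\beta)d$ aligned lines through $P$.

Identify $\Z_T$ with $\{1,\dots,T\}$. For each $s$ and $t$, let $\mathcal H_{s,t}$ be the hypergraph whose edges are the aligned lines of members of $C_s$ with $e\le e_0+t$. Every profile on such a line has $e(P)\le2e_0$, so the maximum degree is at most $(1+\beta)d$. Distinct lines share at most one profile. For large $H$, we can therefore fix a proper edge coloring with colors in $\Z_\chi$, where
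\[
\chi=q\lceil(1+2\beta)d/q\rceil\le(1+3\beta)d .
\]
Note that $\chi$ divides $Z$.

Given a seed $(v,t)$, a member of $C_s$ \textit{wins seat} $(s,j)$, for $1\le j\le q$, if his line belongs to $\mathcal H_{s,t}$ and has color $v+j$ modulo $\chi$. This does not depend on his own report. Each agent wins at most one seat, each seat has at most one winner, and all winners report the same ranking.

If $e(P)>e_0+t+1$, nobody wins. Otherwise, call each seat without a winner a \textit{hole}. I claim that for every $P$,
\begin{equation}\label{eq:holes}
\text{each seat is a hole for at most a fraction }5\beta\text{ of the seeds.}
\end{equation}
At most two values of $t$ satisfy $e_0+t-1<e(P)\le e_0+t+1$. If $e(P)\le e_0+t-1$, all aligned lines of $C_s$ through $P$ belong to $\mathcal H_{s,t}$, and they carry at least $(1-\beta)d\ge(1-4\beta)\chi$ colors. The fraction is thus at most $2/T+4\beta\le5\beta$.

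\medskip
\noindent\textit{Step 3: Filling the holes.} Let $\omega$ be the profile of the fillers' first choices. Define
\[
y_s(\omega)=\sum_{k\in\Phi_s:\ \omega_k=s}c_k\in\Z_Y,\qquad\sigma(\omega)=\sum_s\ \sum_{k\in\Phi_s:\ \omega_k=s}a_k\in\Gamma .
\]
Call $\omega$ \textit{active} if, for every $s$, we have $y_s(\omega)\ne0$ and each weight is held by at least $\eta|\Gamma|/2$ fillers in $\Phi_s$ who rank $s$ first. Otherwise call it \textit{idle}. At an active $\omega$, the winners for the seed $\sigma(\omega)$ receive their seats. At an idle $\omega$, no class member is matched.

Fix the class reports $P$. A \textit{demand} is an active $\omega$ together with a hole $(s,j)$ for the seed $\sigma(\omega)$. Its \textit{candidates} correspond to the fillers $k\in\Phi_s$ with $\omega_k=s$ and $c_k=y_s(\omega)$. There are at least $\eta|\Gamma|/2$ of them. A candidate's line consists of the $m$ profiles obtained by varying $\omega_k$. At each profile on this line other than $\omega$, we have $y_s=0$ and $y_{s'}\ne0$ for all $s'\ne s$. In particular, $\omega$ is the only active profile on the line.

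Say that two candidates of different demands \textit{conflict} if their lines are equal, or if they concern the same seat and their lines meet. A candidate has fewer than $q$ conflicts of the first kind. For the second kind, take one of the $m-1$ idle profiles $\omega'$ on its line. A candidate for seat $(s,j)$ whose line contains $\omega'$ is determined by its filler $k\in\Phi_s$, and it requires $(s,j)$ to be a hole for the seed $\sigma(\omega')+a_k$. By \eqref{eq:holes}, at most $5\beta Y|\Gamma|$ fillers qualify. For large $H$, the conflict graph therefore has maximum degree at most
\[
q+5m\beta Y|\Gamma|\le\eta|\Gamma|/4 .
\]
By Haxell's theorem, we can select one candidate for each demand with no conflicts. Fix such a selection for each $P$.

A filler receives his first choice if his line is selected, and nothing otherwise. At an active profile, the matched fillers fill exactly the holes. At an idle profile, all selected lines concern the same object $s$, and there is at most one for each seat $(s,j)$. So at most $q$ fillers are matched, and their first choices are feasible. In every case, the reserve takes the remaining seats by SD in a fixed order.

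\medskip
\noindent\textit{Step 4: Incentives and efficiency.} A class member's report does not affect his outcome. A filler's report does not affect whether he is matched, and when matched he receives his reported first choice. A reserve agent cannot affect his menu. The mechanism is therefore strategyproof.

If no class member is matched, the outcome is an SD that begins with the matched fillers and continues with the reserve. If some class member is matched, winners and fillers occupy all seats. Let the fillers choose first. Then let the winners choose, in the order in which their objects appear in their common ranking. This SD reproduces the matching, so the mechanism is efficient.

\medskip
\noindent\textit{Step 5: Justified envy.} Let $\nu$ be the preference distribution. Choose $G$ so that, with probability at least $1-\varepsilon/8$, every $\pi(\theta)$ is within $\beta\eta/8$ of $\nu(\theta)$. Take $H$ large enough that, with probability at least $1-\varepsilon/8$, every count in Step 2 is within $\beta\eta Hq/8$ of $Hq\nu(\theta)$. By Chebyshev's inequality, these choices can be made independently of $\nu$ and $q$. When both events occur, the sample passes the check in Step 1 and $e(P)\le e_0$. If $\omega$ is also active, every seat of each object $s$ goes to a member of $C_s$ or to a filler.

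A filler ranks a given object first with probability between $\eta$ and $1-\eta$. Each $\Phi_s$ contains $|\Gamma|$ fillers of weight $1$, so $y_s$ tends to the uniform distribution on $\Z_Y$ as $H$ grows. The counting condition in the definition of an active profile holds with probability tending to one. Both limits are uniform in $\nu$ and $q$. Hence, for large $H$,
\[
\Prob[\text{idle}]\le2m/Y\le\varepsilon\eta/8 .
\]
Whether a filler $k\in\Phi_s$ is matched is independent of $\omega_k$. If he is matched and $\omega_k\ne s$, then $\omega$ is idle. At most $q$ fillers are matched at an idle profile, so
\[
\eta\ \E[\text{number of matched fillers}]\le q\,\Prob[\text{idle}]\le q\varepsilon\eta/8 .
\]
Adding up, the expected fraction of seats not held by the object's own class is at most $\varepsilon/2$. All other holders have $u_{is}\le\varepsilon/2$. By \eqref{eq:JU}, $J\le\varepsilon$. \qed

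\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{4pt}

Abdulkadiro\u{g}lu, A., Y.-K. Che, P. A. Pathak, A. E. Roth, and O. Tercieux (2020). Efficiency, justified envy, and incentives in priority-based matching. \textit{American Economic Review: Insights} 2.

Abdulkadiro\u{g}lu, A. and T. S\"onmez (1998). Random serial dictatorship and the core from random endowments in house allocation problems. \textit{Econometrica} 66.

Abdulkadiro\u{g}lu, A. and T. S\"onmez (2003). School choice: A mechanism design approach. \textit{American Economic Review} 93.

Aggarwal, G., A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan (2011). Derandomization of auctions. \textit{Games and Economic Behavior} 72.

Ashlagi, I. and P. Shi (2014). Improving community cohesion in school choice via correlated-lottery implementation. \textit{Operations Research} 62.

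Bade, S. (2020). Random serial dictatorship: The one and only. \textit{Mathematics of Operations Research} 45.

Basteck, C. and L. Ehlers (2025). On (constrained) efficiency of strategy-proof random assignment. \textit{Econometrica} 93.

Ben Zaquen, M. and R. Holzman (2026). The domain of RSD characterization by efficiency, symmetry, and strategy-proofness. arXiv:2602.01224.

Bogomolnaia, A. and H. Moulin (2001). A new solution to the random assignment problem. \textit{Journal of Economic Theory} 100.

Che, Y.-K. and O. Tercieux (2019). Efficiency and stability in large matching markets. \textit{Journal of Political Economy} 127.

Che, Y.-K. and O. Tercieux (2026). Top trading cycles in large markets: The asymptotic irrelevance of priorities. arXiv:2607.10819.

Cs\'aji, G. and B. Pej\'o (2026). Improving random serial dictatorship through correlated lotteries. arXiv:2612.20677.

Do\u{g}an, B. and L. Ehlers (2022). Robust minimal instability of the top trading cycles mechanism. \textit{American Economic Journal: Microeconomics} 14.

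Hamdan, A. (2026). Making serial dictatorships fair. arXiv:2603.05660.

Haxell, P. E. (2001). A note on vertex list colouring. \textit{Combinatorics, Probability and Computing} 10.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association} 58.

Kahn, J. (1996). Asymptotically good list-colorings. \textit{Journal of Combinatorial Theory, Series A} 73.

Pippenger, N. and J. Spencer (1989). Asymptotic behavior of the chromatic index for hypergraphs. \textit{Journal of Combinatorial Theory, Series A} 51.

Roth, A. E. (1982). The economics of matching: Stability and incentives. \textit{Mathematics of Operations Research} 7.

\endgroup

\end{document}
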